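# Inductive Inference of Curved Sliding Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose an unknown variable structure system has a sliding hyperplane of margin $\gamma$ on the unit ball of $\Re^n$, with normal in a known cone. This paper asks whether a learner gains by proposing curved switching surfaces. For worst-case measurements, small $\gamma$ and $n\ge\gamma^{-3}$, the optimal number of failed oracle queries is $\exp(\Theta(1/\gamma))$ with curved surfaces and $\exp(\Theta(1/\gamma^2))$ with hyperplanes. Curved surfaces also achieve $\exp(O(n^{2/3}\ln^2(n/\gamma)))$, whereas hyperplanes need $\exp(\Omega(n))$ once $\gamma\le n^{-1/2}$. The upper bounds follow from two inequalities on how gradually a moving slab can cross a probability measure.

## 1 Introduction

Consider the variable structure system

$$\dot x=\begin{cases}f^-(x)&\text{if }\sigma(x)>0\\ f^+(x)&\text{if }\sigma(x)<0\end{cases}\qquad(1)$$

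on the closed unit ball $X\subset\Re^n$. The **plant** is an unknown pair of smooth fields with $|f^\pm|\le1$ on $X$. Write $x=(\xi,y)\in\Re^{n-1}\times\Re$ and $\mathbf e=(0,1)$, and let primes denote transposes.

A **switching function** is a $C^1$ function $\sigma$ with $\sigma(-\mathbf e/2)<0<\sigma(\mathbf e/2)$ and $\nabla\sigma\ne0$ on its zero set. It is **flat** if it is linear. Its zero set is called a sliding mode if the Lyapunov inequality [13]

$$\sigma(x)\,\nabla\sigma(x)'\dot x<0\qquad(2)$$

holds at every $x\in X$ with $\sigma(x)\ne0$.

Lemmon [10] proposed learning a flat sliding mode from measurements which violate (2), starting from an ellipsoidal cone of candidate normals. Here that cone is circular, with cross-section $S=\{(w,1):|w|\le1\}$. The plant has **margin** $\gamma$ if some $s\in S$ satisfies, throughout $X$,

$$s'f^-(x)\le-\gamma\ \text{ when }s'x\ge-\gamma,\qquad s'f^+(x)\ge\gamma\ \text{ when }s'x\le\gamma.\qquad(3)$$

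Every normal within distance less than $\gamma$ of $s$ then gives a sliding mode, so (3) takes the place of the volume assumption in [10].

The polynomial bound of [10] treats each failure as a halfspace constraint on $s$. Under (3), however, a measurement of $f^-(x)$ shows only that $s'x<-\gamma$ *or* $s'\dot x\le-\gamma$, because the state may be on the other side of the true surface. The surviving normals need not form a convex set, and there may be no good hyperplane to try next. Since (2) does not require a hyperplane, one can ask how much is saved by bending the surface.

Let $L(n,\gamma)$ be the least worst-case expected number of failed queries over all randomized learners. The worst case is over plants of margin $\gamma$ and over the measured states, which may be any points of $X$ and may depend on the current hypothesis. Let $L_0(n,\gamma)$ be the same quantity for flat hypotheses. Throughout, $c$ and $C$ are positive absolute constants. For $n\ge C$ and $\gamma\le c$, this paper proves

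$$c\min\{\gamma^{-1},n^{1/3}\}\le\ln L\le C\min\{\gamma^{-1},\,n^{2/3}\ln^2(n/\gamma)\},\qquad(4)$$

$$c\min\{\gamma^{-2},n\}\le\ln L_0\le C\gamma^{-2}.\qquad(5)$$

Only queries are counted. No bound on running time is claimed.

Disjunctive counterexamples are familiar in program verification [8], where Feldman et al. [6] proved exponential lower bounds for Boolean systems. For polyhedral Lyapunov functions, Berger and Sankaranarayanan [3] branch on the disjunction, with a bound exponential in the dimension. Branching gives the upper bound in (5), and (4) shows that it is far from optimal. A similar gap between $1/\gamma$ and $1/\gamma^2$ appears in running times for agnostic learning of halfspaces [12], where it comes from polynomial approximation.

The closest geometric result is that threshold functions on $m$ ordered points have optimal margin of order $1/\ln m$ [7]. This describes a slab which crosses each point exactly once. Theorem 2 proves the same order of bound when points may be crossed and recrossed arbitrarily often.

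Section 2 states the algorithm and section 3 analyzes its components. Section 4 proves the upper bounds, section 5 constructs plants giving the lower bounds, and section 6 summarizes.

## 2 Sliding Surface Identification Algorithm

Put $\delta=\gamma/10$, with $\gamma\le1/2$. Let $Z$ be a finite list of points of $S$, and let $\mu$ be a probability measure giving each member positive mass. For $x\in\Re^n$, put

$$P(x)=\{z\in Z:z'x\ge\delta\},\qquad N(x)=\{z\in Z:z'x\le-\delta\}.$$

**Definition 1** *An* **$\eta$-chain** *is a sequence $x_0,\dots,x_T$ with $|x_t|\le3$ whose sets $P_t=P(x_t)$ and $N_t=N(x_t)$ satisfy $P_0=\emptyset$ and*

$$\mu\big(Z\setminus(P_{t-1}\cup N_t)\big)\le\eta\qquad(1\le t\le T).$$

*It is an* **$\eta$-sweep** *if $P_T=Z$.*

The algorithm uses

$$\eta=\exp\big(-C_1\min\{\gamma^{-1},n^{2/3}\ln^2(n/\gamma)\}\big).\qquad(6)$$

Section 4 shows that no list has an $\eta$-sweep if the absolute constant $C_1$ is large enough. The protocol has the same four parts as that of [10].

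- Hypothesis: A weighted list of normals determines a smooth surface $y=g(\xi)$.
- Experiment: A state $x\in X$ and its velocity under (1) are measured.
- Oracle Query: The query fails if $\sigma(x)\ne0$ and (2) is violated.
- Update: Each normal contradicted by a failure is replaced by two, one for each branch of the disjunction.

The formal statement follows.

1. **Initialize:** Let $Z$ consist of $\mathbf e$, with weight 1.
2. **Form Hypothesis:** Let $\mu$ be the normalized weights, and let $\mathcal A$ be the family of final sets $P_T$ of $\eta$-chains. For $A\in\mathcal A$, let $\Pi_A$ be the polytope of probability measures $\pi\le\mu/\eta$ with $\pi(A)=0$. Put
$$F(x)=\min_{A\in\mathcal A}\ \max_{\pi\in\Pi_A}\ \sum_z\pi(z)\min\{z'x,2\delta\},\qquad g_0(\xi)=\max\{y:F(\xi,y)\le0\}.\qquad(7)$$
Let $g$ be the convolution of $g_0$ with a smooth probability density supported in $|\xi|\le\delta$. Set $\sigma(x)=y-g(\xi)$.
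3. **Experiment and Query:** Measure pairs $(x,\dot x)$ until a query fails.
4. **Update Hypothesis:** With $\rho=\operatorname{sgn}\sigma(x)$, put
$$Y=\{z\in Z:\rho z'x\ge-\gamma/2,\ \ \rho z'\dot x\ge-\gamma/2\}.$$
Replace each $z\in Y$ by the nearest points of $S$ to $z-\rho\gamma x/2$ and $z-\rho\gamma\dot x/2$. Give each one quarter of the weight of $z$.
5. **Loop:** Return to step 2.

Step 4 combines perceptron corrections [11] with the weighted splitting of Auer and Long [1]. The new component is step 2.

## 3 Algorithm Components

The surface is designed so that its normal at each point is an average of many candidates whose hyperplanes pass nearby.

**Theorem 1** *Suppose there is no $\eta$-sweep. Then step 2 defines a switching function, and $g$ is smooth and 1-Lipschitz. For each $|\xi|\le1$ there is a probability measure $\pi\le2\mu/\eta$, supported on $\{z:|z'(\xi,g(\xi))|\le5\delta\}$, such that*

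$$(-\nabla g(\xi),1)=\sum_z\pi(z)z.$$

**Proof:** The family $\mathcal A$ contains $\emptyset$. Each $A\in\mathcal A$ has $\mu(Z\setminus A)>\eta$, since otherwise appending $\mathbf e$ to its chain would give a sweep. Hence $\Pi_A$ is nonempty and $F$ is continuous.

We have $F(y\mathbf e)=\min\{y,2\delta\}$, and $F(\tilde\xi,\tilde y)\le F(\xi,y)$ whenever $\tilde y\le y-|\tilde\xi-\xi|$. Thus $g_0$ is finite and 1-Lipschitz, $g_0(0)=0$, and $F$ vanishes on its graph. Since $|g-g_0|\le\delta$, the first assertions follow.

Fix $x=(\xi,g_0(\xi))$ with $|\xi|<2$. Choose an optimal $A$ in (7) and an optimal vertex $\pi$ of $\Pi_A$. We claim that $z'x\ge-2\delta$ on the support of $\pi$.

Suppose instead that $\pi(z_0)>0$ and $z_0'x<-2\delta$. Optimality forces $\pi(z)=\mu(z)/\eta$ for every $z\notin A$ with $z'x>z_0'x$, so these points have $\mu$-mass at most $\eta$. They are exactly the points outside $A\cup N(\tilde x)$, where $\tilde x=x-(z_0'x+\delta)\mathbf e$. The last coordinate of $\tilde x$ has modulus at most $2+\delta$, so $|\tilde x|\le3$. Hence $\tilde x$ extends the chain of $A$, and $P(\tilde x)\in\mathcal A$. Every $z\notin P(\tilde x)$ has $z'x<z_0'x+2\delta<0$. This gives $F(x)<0$, a contradiction.

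Let $J=\{z:z'x<2\delta\}$. The equation $F(x)=0$ reads

$$\sum_{z\in J}\pi(z)z'x+2\delta(1-\pi(J))=0.\qquad(8)$$

By the claim, $\pi(J)\ge1/2$. The conditional measure $\pi(\cdot\,|J)$ is therefore at most $2\mu/\eta$ and is supported where $|z'x|\le2\delta$.

There are finitely many pairs $(\pi,J)$, and for each of them (8) describes the graph of an affine function of $\xi$. Outside the null set where two distinct such functions agree, continuity forces $g_0$ to coincide locally with the selected one. Thus $(-\nabla g_0,1)$ is almost everywhere the mean of $\pi(\cdot\,|J)$.

Convolution averages these means over $|\tilde\xi-\xi|\le\delta$. In that range $z'(\tilde\xi,g_0(\tilde\xi))$ and $z'(\xi,g(\xi))$ differ by at most $3\delta$. The measures allowed by the theorem form a compact convex set, so the average has the required form. **QED**

**Lemma 1** *If the plant has margin $\gamma$, the list always has a member of weight at least $4^{-4/\gamma^2}$.*

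**Proof:** By (3), at each failure one of $v=\rho x$ and $v=\rho\dot x$ satisfies $s'v\le-\gamma$. For $z\in Y$ this gives $(z-s)'v\ge\gamma/2$, so

$$|z-\gamma v/2-s|^2\le|z-s|^2-\gamma^2/4.$$

Projection onto $S$ does not increase the distance to $s$. Since $|\mathbf e-s|\le1$, the line of descent which always takes this branch splits at most $4/\gamma^2$ times. **QED**

## 4 Convergence and Complexity

The main task is to rule out sweeps with small $\eta$. A sweep may undo its own progress, so the first step is to find an interval on which it advances while changing little.

**Lemma 2** *Let $\kappa>0$, and let $\nu$ be a finite measure with $\nu(Z\setminus(P_{t-1}\cup N_t))\le\kappa/2$ for all $t$. Suppose $a<b$ and $\nu(P_a)\le h\le\nu(P_b)-\kappa$. Then there are times $a\le\bar a<\bar b\le b$ such that, with $A=P_{\bar a}$,*

$$h-\kappa/2\le\nu(A)\le h,\qquad\nu(P_{\bar b}\setminus A)\ge\kappa,$$

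$$\nu(A\setminus P_t)+\nu(A^c\setminus N_t)\le3\kappa\qquad(\bar a<t\le\bar b).\qquad(9)$$

**Proof:** Let $\bar a$ be the last time in $[a,b]$ with $\nu(P_t)\le h$. One step adds mass at most $\kappa/2$, which gives the bounds on $\nu(A)$. Let $\bar b$ be the first later time with $\nu(P_t\setminus A)\ge\kappa$. It is at most $b$. For $\bar a<t\le\bar b$,

$$\nu(A^c\setminus N_t)\le\nu(P_{t-1}\setminus A)+\kappa/2\le3\kappa/2.$$

Since $\nu(P_t)>\nu(A)$, also $\nu(A\setminus P_t)\le\nu(P_t\setminus A)\le\nu(A^c\setminus N_t)$. **QED**

Both of the next proofs use the following **cap bound**. If $|v|=1$ and $\lambda\ge0$, the part of the ball $|z-d|\le r$ where $v'(z-d)\ge\lambda$ lies in a ball of squared radius $r^2-\lambda^2$, centered at $d+\lambda v$.

**Theorem 2** *If an $\eta$-sweep exists, then $\ln(1/\eta)\le C/\delta$, in every dimension.*

**Proof:** We construct $D$ nearly orthogonal vectors of length $O(\sqrt\delta)$, each having inner product at least $c\delta$ with a single $x_t$. This forces $D=O(1/\delta)$.

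*Tight sets.* For nonempty $B\subset Z$, let $r(B)\le1$ be the radius of its smallest enclosing ball, and put

$$\Phi(B)=r(B)^2/\delta+\ln(1/\mu(B)).$$

Call $B$ tight if no nonempty subset has smaller $\Phi$. Every nonempty set contains a tight set with no larger $\Phi$. If $B$ is tight and $d$ is the center of its ball, the cap bound gives

$$\mu\big(v'(z-d)\ge\lambda\mid B\big)\le\exp(-\lambda^2/\delta)$$

for unit $v$. Integrating both tails shows that, under $\mu(\cdot\,|B)$,

$$\operatorname{sd}(v'z)\le\sqrt{2\delta}\,|v|,\qquad|\operatorname{Cov}(\varphi,z)|\le\sqrt{2\delta}\,\|\varphi\|_2\qquad(10)$$

for every vector $v$ and scalar function $\varphi$. Here sd denotes standard deviation.

*The construction.* Put $\kappa=1/100$, and let $K$ be a large absolute constant. Suppose an integer $D\ge1$ satisfies

$$2\cdot4^D\exp(1/\delta+KD)\,\eta\le\kappa/2.\qquad(11)$$

It suffices to prove $D\le C/\delta$.

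For $0\le j\le D$ we choose tight sets $B_j$ and nested intervals $[a_j,b_j]$. The sets need not be nested. Write $\mu_k=\mu(\cdot\,|B_k)$, let a subscript $k$ on a moment refer to $\mu_k$, and put

$$A_j=P_{a_j},\qquad\nu_j=\sum_{k\le j}4^{j-k}\mu_k,\qquad u_j=\sum_{k<j}\operatorname{Cov}_k(1_{A_j},z),$$

with $\nu_{-1}=0$. The following properties are maintained.

- (a) $B_j\subset P_{b_j}\setminus A_j$ and $\Phi(B_j)\le1/\delta+Kj$.
- (b) $\nu_{j-1}(P_t\triangle A_j)\le3\kappa$ for $t\in[a_j,b_j]$.
- (c) The function $u_j'z$ varies by at most $\delta$ on $B_j$.

Start with $[0,T]$ and a subset of $Z$ minimizing $\Phi$. Suppose stage $j<D$ is complete.

*The next interval.* Since $\nu_j=\mu_j+4\nu_{j-1}$, the difference $\nu_j(P_t)-\nu_j(A_j)$ is within $12\kappa$ of $\mu_j(P_t)$ on $[a_j,b_j]$. By (a) and (11), Lemma 2 applies to $\nu_j$ with $h=\nu_j(A_j)+1/2$. It gives $[a_{j+1},b_{j+1}]$ satisfying (b), with $|\mu_j(A_{j+1})-1/2|\le13\kappa$. By (9),

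$$\mu_j(P_t)\ge1/3,\qquad\mu_j(N_t)\ge1/3\qquad(a_{j+1}<t\le b_{j+1}).\qquad(12)$$

*The norm estimate.* For $t\in[a_j,b_j]$, put $U_j(t)=\sum_{k\le j}\operatorname{Cov}_k(1_{P_t},z)$, so that $u_{j+1}=U_j(a_{j+1})$. Then

$$U_j(t)-u_j=\sum_{k\le j}\operatorname{Cov}_k(\varphi_k,z),$$

where $\varphi_j=1_{P_t}$ and $\varphi_k=1_{P_t}-1_{A_j}$ for $k<j$. Property (b) gives $\|\varphi_k\|_{L^2(\mu_k)}\le2^{k-j}$. Hence $|U_j(t)-u_j|\le2\sqrt{2\delta}$ by (10). The same bound held at earlier stages, so (c) and (10) give

$$\operatorname{sd}_k(u_i'z)\le(1+4(i-k))\delta\qquad(k\le j,\ \ k\le i\le j+1).\qquad(13)$$

Consequently

$$u_j'(U_j(t)-u_j)=\sum_{k\le j}\operatorname{Cov}_k(\varphi_k,u_j'z)\le\sum_{l\ge0}2^{-l}(1+4l)\delta=10\delta.$$

Thus $|U_j(t)|^2\le|u_j|^2+28\delta$, and by induction

$$|U_j(t)|^2\le28\delta(j+1).\qquad(14)$$

*The next set.* The set $G=P_{b_{j+1}}\setminus A_{j+1}$ has $\nu_j(G)\ge\kappa$. Hence some index $k=j-l$ has $\mu_k(G)\ge\theta_l$, where $\theta_l=\kappa8^{-l}/2$. By (13) and Chebyshev's inequality, outside $\mu_k$-mass $\theta_l/2$ the values $u_{j+1}'z$ lie in an interval of length $2(4l+5)\delta\sqrt{2/\theta_l}$.

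Divide this interval into pieces of length at most $\delta$. One piece determines a subset of $G\cap B_k$ of $\mu_k$-mass at least $\exp(-K(l+1))$, provided $K$ is large enough. On that subset,

$$\Phi\le\Phi(B_k)+K(l+1)\le1/\delta+K(j+1).$$

Choose $B_{j+1}$ inside it to minimize $\Phi$. Then (a) and (c) hold.

*Conclusion.* Take $t=b_D$, so that (12) holds for every index $k<D$. We have

$$x_t'\operatorname{Cov}_k(1_{P_t},z)=E_k\big[(1_{P_t}-\mu_k(P_t))(z'x_t-\delta)\big].$$

The integrand is nonnegative everywhere and is at least $2\delta/3$ on $N_t$. Summing over $k$ and using (14),

$$2\delta D/9\le x_t'U_{D-1}(t)\le3\sqrt{28\delta D}.$$

Therefore $D\le C/\delta$. **QED**

For smaller margins it pays to change coordinates repeatedly. The next proof lowers a factorization norm by passing to submatrices, a strategy used for Boolean matrices in [2]. Its deletion step is a form of outlier removal [4].

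**Theorem 3** *If an $\eta$-sweep exists in $\Re^n$, then $\ln(1/\eta)\le Cn^{2/3}\ln^2(n/\delta)$.*

**Proof:** A *block* is a triple $(a,b,B)$ with $a<b$ and $\emptyset\ne B\subset P_b\setminus P_a$. Say it admits size $R>0$ if

$$z'x_t=R(\alpha_t+\beta_z+p_t'q_z)\qquad(a<t\le b,\ z\in B)$$

for scalars $\alpha_t,\beta_z$ and vectors $p_t,q_z$ in the unit ball of $\Re^n$. Translations of either family of vectors can be absorbed in the scalars. So if the two families lie in balls of radii $r_1$ and $r_2$, the block admits size $Rr_1r_2$. The block $(0,T,Z)$ admits size 3.

Put $\epsilon=c_0n^{-2/3}$, $\kappa=\epsilon^2$ and $\theta=\epsilon^3\delta/34$, where $c_0$ is a small absolute constant.

*Claim.* Suppose a block admits size $R\le3$ and $\eta\le\theta\mu(B)/2$. Then $R\ge\delta/2$, and some block of mass at least $\theta\mu(B)$ admits size $R\sqrt{1-\epsilon}$.

By iteration, $\eta\le\theta^{j+1}/2$ then implies $3(1-\epsilon)^{j/2}\ge\delta/2$, and hence $j\le2\epsilon^{-1}\ln(6/\delta)$. This gives the theorem. It remains to prove the claim.

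*Trimming.* Since $|z'x_t|\le5$, the numbers $R\beta_z$ lie in an interval of length 16. Choose $B_1\subset B$, of mass at least $\epsilon\delta\mu(B)/17$, on which they vary by at most $\epsilon\delta$.

Start with $B_2=B_1$, the matrix $M=0$, and the polynomial $Q=0$. Repeat the following step as long as there are a scalar $\alpha$ and a vector $|p|\le1$ with

$$p'(I+M)^{-1}p\ge\frac12,\qquad\sum_{z\in B_2}\mu(z)(\alpha+p'q_z)^2\le\frac{\mu(B_1)}{500n}.\qquad(15)$$

Add $pp'$ to $M$, add $(\alpha+p'q)^2$ to $Q(q)$, and delete from $B_2$ every $z$ with $Q(q_z)>1/50$.

After $k$ steps, $(3/2)^k\le\det(I+M)\le(1+k/n)^n$, so there are fewer than $5n$ steps. Each deleted point contributed more than $\mu(z)/50$ in total to the sums in (15). Hence $\mu(B_2)\ge\mu(B_1)/2$ at the end.

*A short interval.* Apply Lemma 2 to $\nu=\mu(\cdot\,|B_2)$ with $h=1/2$, obtaining $\bar a,\bar b,A$. From now on $\bar a<t\le\bar b$, and expectations refer to $\nu$. Both $P_t$ and $N_t$ have $\nu$-mass at least $1/3$. Comparing a point of each gives $2\delta\le\epsilon\delta+2R$, so $R\ge\delta/2$. After moving a constant into $\alpha_t$, we may assume $|\beta_z|\le\epsilon$ on $B_2$.

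If $\nu(v'q_z\ge\sqrt\epsilon)\ge\kappa$ for some unit $v$, the cap bound proves the claim. Assume there is no such $v$. Then $|p_t'q_z|\le\sqrt\epsilon$ outside mass $2\kappa$. Since $z'x_t$ takes both signs outside that exceptional set, $|\alpha_t|\le2\sqrt\epsilon$. The function $\ell_t(z)=\alpha_t+p_t'q_z$ therefore satisfies

$$|\ell_t|\le2,\qquad E\ell_t^2\le3\sqrt\epsilon\,E|\ell_t|+8\kappa.$$

Because (15) fails for $(\alpha_t,p_t)$ and $c_0$ is small, every $t$ satisfies

$$p_t'(I+M)^{-1}p_t<\tfrac12\qquad\text{or}\qquad E|\ell_t|\ge\frac1{3000\,n\sqrt\epsilon}\ge10\epsilon.\qquad(16)$$

Let $\omega=1$ on $A$ and $\omega=-1$ elsewhere, and put $m=E[\omega q_z]$. Then $|E\omega|\le\kappa$ and $|m|\le\sqrt\epsilon+2\kappa\le2\sqrt\epsilon$. By (9), outside mass $3\kappa$ the sign of $\ell_t+\beta_z$ is $\omega$, and there $\omega\ell_t\ge|\ell_t|-2\epsilon$. Hence

$$p_t'm\ge E|\ell_t|-2\epsilon-13\kappa\ge E|\ell_t|-3\epsilon.\qquad(17)$$

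*Changing coordinates.* Put $\lambda=50\epsilon$ and $H=(1-\lambda)I+\lambda(I+M)^{-1}$. Then $(1-\lambda)I\preceq H\preceq I$, and convexity of the reciprocal gives $H^{-1}\preceq I+\lambda M$. Replace $p_t$ by $H^{1/2}p_t$ and $q_z$ by $H^{-1/2}q_z$, which preserves their inner products.

The nonnegative polynomial $|q|^2+\lambda Q(q)$ has quadratic part $I+\lambda M$ and is at most $1+\epsilon$ at each $q_z$, $z\in B_2$. Completing the square shows that the vectors $H^{-1/2}q_z$ lie in a ball of squared radius $1+\epsilon$. For the other family, (17) gives

$$|H^{1/2}(p_t-m)|^2\le p_t'Hp_t-2p_t'm+2\lambda|m|+|m|^2\le p_t'Hp_t-2E|\ell_t|+11\epsilon.$$

The first alternative in (16) implies $p_t'Hp_t\le1-25\epsilon$. Under either alternative, the right side is therefore at most $1-9\epsilon$.

Thus the block $(\bar a,\bar b,(B_2\cap P_{\bar b})\setminus A)$ admits size $R\sqrt{1-\epsilon}$. Its mass is at least $\kappa\mu(B_2)\ge\theta\mu(B)$. **QED**

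**Theorem 4** *For every plant of margin $\gamma\le1/2$ and every sequence of measured states in $X$, the algorithm has at most $90/(\eta\gamma^3)$ failed queries. There is also a learner with flat hypotheses which has at most $2^{1+4/\gamma^2}$.*

**Proof:** By (6) and Theorems 2 and 3, no list has an $\eta$-sweep. At a failure $x=(\xi,y)$, take $\pi$ from Theorem 1. Since $z'x=z'(\xi,g(\xi))+\sigma(x)$, we have $\rho z'x\ge-\gamma/2$ on its support.

The failure says that $\sum_z\pi(z)\rho z'\dot x\ge0$. Each $\rho z'\dot x$ is at most $\sqrt2$, so $\pi(Y)\ge\gamma/4$ and $\mu(Y)\ge\eta\gamma/8$. The update therefore multiplies the total weight by at most $1-\eta\gamma/16$. Lemma 1 now gives the first bound.

For the second, keep the update but use $\sigma(x)=z'x$, where $z$ is a heaviest member of the list. Each failure splits that member. By Lemma 1, it has depth at most $4/\gamma^2$ in the binary tree of descendants of $\mathbf e$, and there are fewer than $2^{1+4/\gamma^2}$ such nodes. **QED**

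This proves the upper bounds in (4) and (5). If the experiments eventually find a violation whenever one exists, the final hypothesis is a sliding mode.

## 5 Example: Hidden Sliding Modes

The following plants show that the dimension-free bounds have the correct exponents. They remain hard if the learner may also evaluate $f^\pm$ at states of its choice, with each evaluation charged as a failure.

Given $s_1,\dots,s_m\in S$, define the layers $\Lambda_i=\{x:|s_i'x|\le5\gamma\}$. Let $W$ be the open set of points with $|x|<1$ which lie in at most one layer.

**Lemma 3** *Let $\Gamma\subset W$ be compact, and let $\tau$ be a smooth field with $|\tau|\le1$. Suppose every permitted $\sigma$ has, in every neighborhood of $\Gamma$, a zero at which $\nabla\sigma'\tau>0$. Then every learner has worst-case expected cost at least $(m-1)/2$ on plants of margin $\gamma$.*

**Proof:** Choose smooth functions $\psi$ and $\chi$ with values in $[0,1]$. Let $\psi$ be supported in $W$ and equal to 1 near $\Gamma$. Let $\chi(r)=0$ for $|r|\le4\gamma$ and $\chi(r)=1$ for $|r|\ge5\gamma$. Put $\phi_0=\psi$ and $\phi_i(x)=\psi(x)\chi(s_i'x)$, and define

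$$f_i^-=\tfrac12\phi_i(-x+\gamma\tau)-(1-\phi_i)\mathbf e,\qquad f_i^+=\tfrac12\phi_i(-x-\gamma\tau)+(1-\phi_i)\mathbf e.$$

These fields have norm at most 1 on $X$. For $i\ge1$, the conditions $s_i'x\ge-\gamma$ and $\phi_i(x)>0$ imply $s_i'x\ge4\gamma$. Since $|s_i'\tau|\le\sqrt2$, the first half of (3) follows, and the second is symmetric. Thus $f_i$ has margin $\gamma$. It agrees with $f_0$ outside $W\cap\Lambda_i$, and these $m$ sets are disjoint.

Every permitted $\sigma$ has a zero near $\Gamma$ where $\nabla\sigma'(f_0^--f_0^+)=\gamma\nabla\sigma'\tau>0$. There, either $\nabla\sigma'f_0^->0$ or $\nabla\sigma'f_0^+<0$. Hence $f_0$ violates (2) at a nearby state $x_\sigma$. Let the experiment always measure at $x_\sigma$.

Fix the learner's random choices and run it on $f_0$, where every query fails. Its run on $f_i$ is identical until a measured or evaluated state first lies in $W\cap\Lambda_i$. No step is the first such step for two different indices. The cost averaged over $i$ is therefore at least $(m-1)/2$. Averaging over the random choices finishes the proof. **QED**

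**Theorem 5** *For $n\ge C$ and $\gamma\le c$, the lower bounds in (4) and (5) hold.*

**Proof:** *Arbitrary switching functions.* Use the standard dyadic embedding of thresholds. Let $m=2^D$, and assign orthonormal vectors to the proper dyadic subintervals of $\{1,\dots,m\}$. Let $w_i$ be $D^{-1/2}$ times the sum over the $D$ intervals containing $i$. For $0<t<m$, partition $\{1,\dots,t\}$ into at most $D$ dyadic intervals, and let $\xi_t$ be $D^{-1/2}$ times the corresponding sum. All these vectors have norm at most 1. Moreover $w_i'\xi_t$ equals $1/D$ for $i\le t$ and 0 otherwise.

By the Johnson–Lindenstrauss lemma [9], any $k$ vectors in a unit ball map into dimension $O(\beta^{-2}\ln k)$ with all inner products and squared norms changed by at most $\beta$. Apply this with $\beta=1/(4D)$, halve the images, and keep their names. For $n\ge CD^3$, put

$$s_i=(w_i,1),\qquad x_t=\big(\xi_t,-1/(8D)\big),\qquad x_0=-\mathbf e/2,\qquad x_m=\mathbf e/2.$$

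Then $|x_t|<1$. Also $s_i'x_t\ge1/(16D)$ for $i\le t$, and $s_i'x_t\le-1/(16D)$ for $i>t$. If $D<1/(80\gamma)$, the segment $[x_{t-1},x_t]$ meets no layer except $\Lambda_t$.

Thus $-\mathbf e/2$ and $\mathbf e/2$ lie in one component of $W$. Join them there by a smooth embedded arc $\Gamma$, directed toward $\mathbf e/2$, and extend its unit tangent to a smooth field $\tau$ with $|\tau|\le1$.

The Nagumo–Brezis theorem [5] states that a relatively closed subset of an open set is forward invariant under a locally Lipschitz field which lies in its tangent cone at every point. If $\nabla\sigma'\tau\le0$ at all zeros in a neighborhood of $\Gamma$, the integral curve $\Gamma$ could therefore never leave $\{\sigma\le0\}$. This contradicts $\sigma(\mathbf e/2)>0$. Lemma 3 applies with $D=\lfloor c\min\{\gamma^{-1},n^{1/3}\}\rfloor$.

*Flat switching functions.* Let $d=\lfloor\min\{n-1,(300\gamma)^{-2}\}\rfloor$. Random selection and Hoeffding's inequality give $m\ge\exp(cd)$ points $w_i\in\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/4$. Pad with zeros, and put $s_i=(w_i,1)$ and $\tau=\mathbf e$. Let $\Gamma$ consist of the points $|x|\le1/2$ with $|s_i'x|\ge6\gamma$ for all but at most one $i$.

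By Lemma 3, it suffices to show that the hyperplane normal to any $(w,1)$ meets $\Gamma$. Let $\bar w$ consist of the first $d$ coordinates of $w$.

Suppose some coordinate $r$ of $\bar w$ is at distance at least $d^{-1/2}/10$ from both of $\pm d^{-1/2}$. Let $v$ be the corresponding coordinate vector. The point $x=(v,-r)/(2\sqrt{1+r^2})$ is on the hyperplane, and $|s_i'x|\ge d^{-1/2}/50\ge6\gamma$ for every $i$.

Otherwise $\bar w$ is within $1/10$ of a vertex $v$ of the cube. The point $x=(v,-v'\bar w)/3$ is on the hyperplane and has $|x|\le1/2$. It satisfies $s_i'x\le-1/30\le-6\gamma$ unless $v'w_i>4/5$. At most one index is exceptional, since $|w_i+w_j|^2\le5/2<(8/5)^2$ for $i\ne j$. **QED**

**Corollary 1** *If $\gamma\le c$ and $n\ge\gamma^{-3}$, then $\ln L=\Theta(\gamma^{-1})$ and $\ln L_0=\Theta(\gamma^{-2})$. If $\gamma=n^{-k}$ for fixed $k\ge1/2$ and $n$ is large, then*

$$cn^{1/3}\le\ln L\le C(k+1)^2n^{2/3}\ln^2n,\qquad\ln L_0\ge cn.$$

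**Proof:** Substitute in (4) and (5). **QED**

## 6 Summary

Even when a plant is known to have a flat sliding mode of margin $\gamma$, a curved one can be learned with far fewer failures. In high dimension and under worst-case measurements, curvature lowers the optimal exponent from order $1/\gamma^2$ to order $1/\gamma$. At inverse-polynomial margins it makes the number of failures subexponential in $n$. No choice of switching functions gives a bound polynomial in $n$ and $1/\gamma$ for this class of plants.

The correct power of $n$ in (4) lies between $1/3$ and $2/3$ and is not determined here. The lower bounds let the measured state jump between queries, so the cost of learning along one continuous trajectory is also left open.
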